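# A Short Proof of the Lipschitz Certificate for Input-Dependent Randomized Smoothing via Translation and Dilation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian randomized smoothing (RS) with a standard deviation that depends on the input. Bergstrom, Sager, and Anderson showed that if the standard deviation is Lipschitz, then so are the normal quantiles of the smoothed scores, with an explicit constant that yields a certified $\ell_2$-radius. We give a short proof of their theorem, with the same constant, that neither differentiates the smoothed model nor computes a moment. One smoothing distribution is carried to another by a translation, whose worst case is a half-space, and then by a dilation, whose worst case is a ball. The chi-squared factor in the constant is the derivative of the change of coordinates between these two steps. The standard deviation need not be differentiable, so ReLU networks are covered directly. A separate sign-counting argument removes the original restriction on the score floor $p_{\min}$, which answers a question of the same authors.

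## 1 Introduction

Small, deliberately chosen changes to an input can alter the prediction of an accurate classifier [1]. Randomized smoothing (RS) defends against such attacks by averaging the class scores over Gaussian noise, and it supplies a radius within which the prediction provably stays fixed [2]. This radius comes from a Lipschitz bound on $\Phi^{-1}\circ\overline g_i$, where $\overline g_i$ is a smoothed score and $\Phi$ is the standard normal distribution function [3, 4].

No single noise level suits every input, but the usual certificate is invalid once the level varies. Bergstrom et al. [5] restored the Lipschitz bound for noise levels $\sigma(x)$ that are Lipschitz and bounded away from zero. Their constant contains a ratio of chi-squared and normal densities, which emerges from a gradient computation several pages long. In this paper, we obtain the same constant by comparing two inputs directly.

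### 1.1 Related Works

For constant noise, Cohen et al. [2] applied the Neyman–Pearson lemma [6] to two translates of a Gaussian, and Salman et al. [3] recovered the certificate from a gradient bound. For input-dependent noise, Alfarra et al. [7] and Sun et al. [8] reduce to the constant case by keeping $\sigma$ locally constant. Bergstrom et al. [5] instead extend the gradient method of [3]. Theirs is the only earlier proof of their theorem that we know of.

The work closest to ours in method is Súkeník et al. [9]. They apply the Neyman–Pearson lemma to Gaussians that differ in both mean and variance. The extremal sets are off-center balls and their complements, and the radius is found numerically from noncentral chi-squared distributions. We change the mean and the variance one at a time, which keeps every quantity explicit. Neither step is new on its own: the first is the comparison in [2], and the second is the concentric case of the comparison in [9]. Chaining testing bounds through an intermediate distribution is also familiar, for instance from group privacy in Dong et al. [10]. Our observation is that this particular chain gives exactly the constant of [5].

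Our monotonicity lemma compares the log-chi-squared and normal laws in the convex transform order of van Zwet [11]. Counting sign changes is a classical way to prove such comparisons; see, e.g., Arab et al. [12].

### 1.2 Contributions

1. We prove the Lipschitz bound and certified radius of [5] from a one-line Neyman–Pearson inequality, the one-variable chain rule, and the mean value theorem. No result of [5] is used.
2. We drop the assumption, made throughout the analysis in [5], that $\sigma$ is differentiable.
3. We show that the monotonicity condition imposed on $p_{\min}$ in [5] holds for every $p_{\min}\in(0,1/2)$ and in every dimension. This settles the problem posed after [5, Lemma 3].

Appendix A contains all of the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $P_{x,s}$ for the measure $\mathcal N(x,s^2I_d)$ on $\mathbb R^d$, and $Ph$ for the integral of a function $h$ against a measure $P$. The indicator of a set $A$ is $\mathbf 1_A$. The standard normal law has density $\phi$ and distribution function $\Phi$. The $\chi^2_d$ law has distribution function $F$ and density $f_{\chi^2_d}(t)\propto t^{d/2-1}e^{-t/2}$ for $t>0$. The symbol $\mathrm{Lip}(\sigma)$ stands for any Lipschitz constant of $\sigma$ with respect to $\|\cdot\|_2$.

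### 2.2 Problem Statement

Let $g\colon\mathbb R^d\to[0,1]^n$ be the measurable score map of a base classifier, and let $\sigma\colon\mathbb R^d\to(0,\infty)$. The smoothed scores and the smoothed classifier are

$$\overline g_i(x)=P_{x,\sigma(x)}\,g_i,\qquad \overline f(x)\in\operatorname*{arg\,max}_{i\in\{1,\dots,n\}}\overline g_i(x).$$

For $p\in(0,1)$, define

$$\epsilon_0(p)=F^{-1}(1-p),\qquad R(p)=\frac{\epsilon_0(p)\,f_{\chi^2_d}(\epsilon_0(p))}{\phi(\Phi^{-1}(p))}.$$

Our goal is a simple proof of the following result.

**Theorem 1** (Bergstrom et al. [5, Theorem 2])**.** *Let $p_{\min}\in(0,1/2)$ be such that $R$ is decreasing on $[p_{\min},1-p_{\min}]$. Suppose that $\sigma$ is differentiable and Lipschitz, that $\sigma\ge\sigma_{\min}>0$, and that $\overline g_i$ takes its values in $[p_{\min},1-p_{\min}]$. Then $\Phi^{-1}\circ\overline g_i$ is $L$-Lipschitz, where*

$$L=\frac{1}{\sigma_{\min}}\bigl(1+2\,\mathrm{Lip}(\sigma)\,R(p_{\min})\bigr).\tag{1}$$

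In [5], $R$ is proved to be decreasing on some neighborhood of $1/2$. The small values of $p_{\min}$ used in practice are justified there by a plot.

## 3 Theoretical Analysis and Certified Radius via Translation and Dilation

Take two inputs $x,x'$, labeled so that $s=\sigma(x)\ge s'=\sigma(x')$. We pass between their smoothing distributions in two steps:

$$P_{x,s}\ \xrightarrow{\ \text{translate}\ }\ P_{x',s}\ \xrightarrow{\ \text{dilate}\ }\ P_{x',s'}.$$

The first lemma limits how much each step can raise a score.

**Lemma 1** (cf. [2, 9])**.** *Let $h\colon\mathbb R^d\to[0,1]$ be measurable, and let $x,x'\in\mathbb R^d$, $s\ge s'>0$, $a\in\mathbb R$, and $t>0$.*

*(a) If $P_{x,s}h\le\Phi(a)$, then $P_{x',s}h\le\Phi\bigl(a+\|x'-x\|_2/s\bigr)$.*

*(b) If $P_{x',s}h\le F(t)$, then $P_{x',s'}h\le F\bigl(t\,(s/s')^2\bigr)$.*

Each bound is a shift in a suitable coordinate. Translation adds $\|x'-x\|_2/s$ to $a$, and dilation adds $2\log(s/s')$ to $\log t$. The second coordinate is converted into the first by

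$$T(u)=\Phi^{-1}\bigl(F(e^u)\bigr),$$

which is a smooth increasing bijection of $\mathbb R$. Since $\epsilon_0(1-F(e^u))=e^u$ and $\phi$ is even, the chain rule gives

$$T'(u)=\frac{e^uf_{\chi^2_d}(e^u)}{\phi(T(u))}=R\bigl(1-F(e^u)\bigr).\tag{2}$$

Lemma 1 and identity (2) are enough to prove Theorem 1. The next lemma serves only to show that its condition on $p_{\min}$ always holds.

**Lemma 2.** *For every $d\ge1$, the function $T$ is strictly convex, and $R$ is strictly decreasing on $(0,1)$.*

We therefore obtain Theorem 1 with two of its hypotheses removed.

**Theorem 2.** *Let $p_{\min}\in(0,1/2)$ be arbitrary. Suppose that $\sigma$ is Lipschitz, that $\sigma\ge\sigma_{\min}>0$, and that $\overline g_i$ takes its values in $[p_{\min},1-p_{\min}]$. Then $\Phi^{-1}\circ\overline g_i$ is $L$-Lipschitz, with $L$ as in (1).*

**Remark 1.** Our proof and that of [5] both use a Neyman–Pearson argument. In [5], it is applied to the two terms of a directional derivative of $\overline g_i$. This requires the gradient of the input-dependent density, differentiation under the integral, and the evaluation of truncated normal and chi-squared moments, the latter through incomplete gamma functions and their recurrence. We apply the argument to the measures themselves, and none of these steps arises. Only the probabilities of a half-space and of a centered ball are needed, and these are values of $\Phi$ and $F$ by definition.

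**Remark 2.** The proof uses the variation of $\sigma$ only through $\log(s/s')$. It therefore also gives the constant $1/\sigma_{\min}+2\,\mathrm{Lip}(\log\sigma)R(p_{\min})$ when $\log\sigma$ is Lipschitz, which is the semi-elasticity condition of [9].

The certified radius of [5, Theorem 3] follows, again for every $p_{\min}$.

**Theorem 3.** *Suppose that the hypotheses of Theorem 2 hold for every class $i$. Let $x\in\mathbb R^d$, $y=\overline f(x)$, and $y'\in\arg\max_{i\ne y}\overline g_i(x)$. Then $\overline f(x+\delta)=y$ whenever*

$$\|\delta\|_2\le\overline r(x,y):=\frac{1}{2L}\Bigl(\Phi^{-1}(\overline g_y(x))-\Phi^{-1}(\overline g_{y'}(x))\Bigr).$$

## 4 Conclusions and future work

The Lipschitz constant of input-dependent RS is the sum of a translation cost and a dilation cost, and the factor $R$ converts the units of the second into those of the first. This gives a short proof of the certificate of [5], valid for nondifferentiable standard deviation networks and for every score floor.

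The two steps have different extremal sets, so adding their costs need not be sharp. It would be useful to find a closed-form bound closer to the exact two-point comparison of [9], and to find a similar decomposition for anisotropic noise.

## A Proofs

**Lemma 1.** *Let $h\colon\mathbb R^d\to[0,1]$ be measurable, and let $x,x'\in\mathbb R^d$, $s\ge s'>0$, $a\in\mathbb R$, and $t>0$.*

*(a) If $P_{x,s}h\le\Phi(a)$, then $P_{x',s}h\le\Phi\bigl(a+\|x'-x\|_2/s\bigr)$.*

*(b) If $P_{x',s}h\le F(t)$, then $P_{x',s'}h\le F\bigl(t\,(s/s')^2\bigr)$.*

*Proof of Lemma 1.* In each part, let $P$ be the measure in the hypothesis and $Q$ the measure in the conclusion. The case $P=Q$ is trivial, so assume $P\ne Q$. Let $\Lambda=dQ/dP$, and let $A=\{\Lambda\ge c\}$ for some $c>0$. The factors $\mathbf 1_A-h$ and $\Lambda-c$ never have opposite signs, so

$$\bigl(Q(A)-Qh\bigr)-c\bigl(P(A)-Ph\bigr)=\int(\mathbf 1_A-h)(\Lambda-c)\,dP\ \ge\ 0.\tag{3}$$

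Thus $Ph\le P(A)$ implies $Qh\le Q(A)$.

(a) Write $x'=x+\rho v$ with $\rho>0$ and $\|v\|_2=1$. Then $\Lambda(z)\propto\exp(\rho\,v^\top z/s^2)$, so we may take $A=\{z:v^\top(z-x)\ge-as\}$. This half-space has $P(A)=\Phi(a)$ and $Q(A)=\Phi(a+\rho/s)$.

(b) Since $s'<s$, the ratio $\Lambda(z)$ is a strictly decreasing function of $\|z-x'\|_2$, so we may take $A=\{z:\|z-x'\|_2^2\le ts^2\}$. This ball has $P(A)=F(t)$ and $Q(A)=F(t(s/s')^2)$. □

**Lemma 2.** *For every $d\ge1$, the function $T$ is strictly convex, and $R$ is strictly decreasing on $(0,1)$.*

*Proof of Lemma 2.* By (2), the first claim implies the second. Suppose that the first fails. Then there are $u_1<u_2<u_3$ with $T(u_2)\ge\ell(u_2)$, where $\ell$ is the affine function that agrees with $T$ at $u_1$ and $u_3$. Its slope $k$ is positive.

The function $D(u)=F(e^u)-\Phi(\ell(u))$ vanishes at $u_1$ and $u_3$, tends to $0$ at $\pm\infty$, and satisfies $D(u_2)\ge0$. The points $u_1,u_2,u_3$ cut the line into four open intervals. Apply Rolle's theorem on the outer two and the mean value theorem on the inner two. This gives four points at which, from left to right, $D'$ is $=0$, $\ge0$, $\le0$, $=0$. Now $D'$ has the same sign as

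$$m(u)=\log\frac{e^uf_{\chi^2_d}(e^u)}{k\,\phi(\ell(u))}=\frac d2\,u-\frac{e^u}{2}+\frac{\ell(u)^2}{2}+\text{const}.$$

By the mean value theorem, $m'$ is $\ge0$, $\le0$, $\ge0$ at three points from left to right. Hence $m''$ is $\le0$ at one point and $\ge0$ at a later one. This is impossible, because $m''(u)=k^2-e^u/2$ is strictly decreasing. □

**Theorem 2.** *Let $p_{\min}\in(0,1/2)$ be arbitrary. Suppose that $\sigma$ is Lipschitz, that $\sigma\ge\sigma_{\min}>0$, and that $\overline g_i$ takes its values in $[p_{\min},1-p_{\min}]$. Then $\Phi^{-1}\circ\overline g_i$ is $L$-Lipschitz, with $L$ as in (1).*

*Proof of Theorem 2.* The interval $J=[p_{\min},1-p_{\min}]$ is invariant under $p\mapsto1-p$. On it we have $R\le R(p_{\min})$, by hypothesis in the setting of Theorem 1 and by Lemma 2 in general.

Fix $x,x'$, labeled so that $s=\sigma(x)\ge s'=\sigma(x')$, and put $\rho=\|x'-x\|_2$. Let $h$ be either $g_i$ or $1-g_i$, and define $a,a'$ by

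$$\Phi(a)=P_{x,s}h\in J,\qquad \Phi(a')=P_{x',s'}h\in J.$$

We claim that

$$a'-a\le\frac{\rho}{s}+2R(p_{\min})\log\frac{s}{s'}.\tag{4}$$

Write $a+\rho/s=T(u)$ and $a'=T(u')$. If $u'\le u$, then (4) is immediate, so assume $u<u'$. Lemma 1(a) gives $P_{x',s}h\le\Phi(T(u))=F(e^u)$. Lemma 1(b) then gives

$$F(e^{u'})=P_{x',s'}h\le F\bigl(e^u(s/s')^2\bigr),\qquad\text{that is,}\qquad u'-u\le2\log\frac{s}{s'}.$$

For $w\in[u,u']$, we have $F(e^w)=\Phi(T(w))\in[\Phi(a),\Phi(a')]\subseteq J$, so $T'(w)\le R(p_{\min})$ by (2). Hence $T(u')-T(u)\le2R(p_{\min})\log(s/s')$, which is (4).

Replacing $h$ by $1-h$ negates both $a$ and $a'$. The right side of (4) therefore bounds $|\Phi^{-1}(\overline g_i(x'))-\Phi^{-1}(\overline g_i(x))|$. It is at most $L\rho$, because $s\ge\sigma_{\min}$ and

$$\log\frac{s}{s'}\le\frac{s-s'}{s'}\le\frac{\mathrm{Lip}(\sigma)\,\rho}{\sigma_{\min}}.\tag{5}$$

□

**Theorem 3.** *Suppose that the hypotheses of Theorem 2 hold for every class $i$. Let $x\in\mathbb R^d$, $y=\overline f(x)$, and $y'\in\arg\max_{i\ne y}\overline g_i(x)$. Then $\overline f(x+\delta)=y$ whenever $\|\delta\|_2\le\overline r(x,y)$.*

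*Proof of Theorem 3.* We use the usual margin argument [3, 4]. For $j\ne y$, Theorem 2 and $\overline g_j(x)\le\overline g_{y'}(x)$ give

$$\Phi^{-1}(\overline g_y(x+\delta))-\Phi^{-1}(\overline g_j(x+\delta))\ge2L\bigl(\overline r(x,y)-\|\delta\|_2\bigr)\ge0.$$

It remains only to exclude a tie when $\|\delta\|_2=\overline r(x,y)>0$. For this we check that the Lipschitz bound is strict at distinct points, using the notation of the preceding proof with $\rho>0$.

If $\mathrm{Lip}(\sigma)>0$, then one inequality in (5) is strict: the first when $s>s'$, and the second when $s=s'$.

If $\mathrm{Lip}(\sigma)=0$, then $\sigma\equiv s$. Equality in the Lipschitz bound would force $a'=a+\rho/s$ for one of the two choices of $h$. The integral in (3) would then vanish for the half-space $A$ of Lemma 1(a), so $h=\mathbf 1_A$ almost everywhere. But $P_{z,s}(A)$ takes every value in $(0,1)$ as $z$ varies, which contradicts the assumption that $\overline g_i$ takes its values in $J$. □
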